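# Convergence in probability of a filter-based stochastic algorithm, with a sharp rate for regular equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The Filter-based Stochastic Algorithm of Macêdo, Karas, Costa and Rocha is known to approach the global minimum along a subsequence. Convergence of the whole sequence has been obtained only when the filter is updated finitely often. We remove that assumption without changing the acceptance rules. We require continuous data, adaptive sampling laws bounded above and below by multiples of a fixed measure, and either a positive measure of nearly optimal feasible points or a volume regularity condition suited to equality constraints. The best points then converge to the solution set in probability, and almost surely along a set of iterations of density one. Under the volume condition, the probability of an objective error of at least $\varepsilon\le 1/2$ after $k$ evaluations is $O(\sqrt{\log(1/\varepsilon)/\log k})$, and this order is sharp. Under the same condition, with probability one the filter is updated infinitely often and the sequence of best values does not converge.

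**Keywords** Global optimization · Filter method · Random search · Convergence rate

## 1 Introduction

The aim of this paper is to describe the whole sequence of best points produced by a filter-based random search for the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& c_i(x)\le 0,\ i\in\mathcal I,\qquad c_i(x)=0,\ i\in\mathcal E,\qquad x\in\mathcal D,\end{array}\tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is a compact box. We write $\mathcal D_V$ for the feasible set, $f^*$ for the optimal value and $S^*$ for the set of global minimizers. Infeasibility is measured by $h(x)=\|c^+(x)\|$, where $c_i^+=c_i$ for equalities and $c_i^+=\max\{0,c_i\}$ for inequalities.

Filters were introduced by Fletcher and Leyffer [5] as an alternative to penalty functions. The slanting rule used here is due to Chin and Fletcher [2], and Karas, Oening and Ribeiro [7] showed that it drives $h$ to zero. Probabilistic convergence results for filter schemes in global optimization were given by Rocha, Costa and Fernandes [11] and by Price, Reale and Robertson [9].

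The closest work is that of Macêdo, Karas, Costa and Rocha [8], who proposed the Filter-based Stochastic Algorithm (FbSA) and analysed it with the methods of Regis [10]. Their main result [8, Thm. 2] states that $f^*$ is almost surely an accumulation point of the best values $f(X_k^*)$. It also states that $f(X_k^*)\to f^*$ if the set $\mathcal K_a$ of filter updates is finite, and from this limit it derives convergence to a unique minimizer. Finiteness of $\mathcal K_a$ makes the values eventually monotone. Eventual monotonicity also underlies recent work on noisy random search [13]. It is not available here, since we show that $\mathcal K_a$ is almost surely infinite on a large class of equality constrained problems.

We prove the following for continuous data and sampling laws with two-sided bounds.

- The whole sequence converges in probability, and almost surely along a set of density one, with no assumption on $\mathcal K_a$. This holds if the nearly optimal feasible points have positive measure (Theorem 1), or if a volume condition H4 holds (Theorem 2).
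- Under H4, $P(f(X_k^*)\ge f^*+\varepsilon)\le C\sqrt{\log(1/\varepsilon)/\log k}$ for $\varepsilon\le1/2$ (Theorem 2).
- Under H4, a matching lower bound holds for $1/k\le\varepsilon\le\varepsilon_1$ and all $k$ outside a set of density zero, and almost sure convergence fails (Theorem 3). Thus neither the rate nor the mode of convergence can be improved.

Condition H4 covers, for instance, analytic problems with equality constraints that satisfy the linear independence constraint qualification and whose solution set has zero surface measure. To our knowledge, these are the first whole-sequence results and the first rates for FbSA that allow infinitely many filter updates.

Our assumptions are stronger than those of [8] in three respects: continuity, an upper bound on the sampling laws, and the conditions on measure just mentioned. Lemma 2 recovers the earlier conclusions on $f(X_k^*)$ from continuity and exploration alone. Section 4 shows that the upper bound and the decay requirement in H4 cannot be deleted.

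One idea comes from the theory of Pareto records. For $k$ independent planar points with independent continuous coordinates, the undominated region has expected mass of order $(\log k)/k$; see [1,4]. That theory keeps every record, whereas FbSA stores a point only if its successor has a larger objective value. This selection is responsible for the square root in the rate.

Section 2 recalls the algorithm and treats feasible sets of positive measure. Section 3 treats the volume condition, Section 4 gives examples, and Section 5 concludes.

## 2 The filter-based stochastic algorithm

### 2.1 The algorithm

Fix $\alpha\in(0,1)$ and $\varepsilon_h>0$, and put $\beta=1-\alpha$ and $g=f+\alpha h$. The region forbidden by a point $x$, and the region left acceptable by a finite set $E$, are

$$Q(x)=\{y\in\mathcal D:\ g(y)\ge f(x),\ h(y)\ge\beta h(x)\},\qquad U(E)=\mathcal D\setminus\bigcup_{x\in E}Q(x).$$

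We let $E_k$ be the set of points entered in the filter up to iteration $k$, and $\bar E_k=E_k\cup\{X_k^*\}$. As in [8, Alg. 2], rejected trial points are counted, so $k$ counts evaluations.

**Algorithm 1 (FbSA).** Generate $Y_0\in\mathcal D$ and set $X_0^*=Y_0$, $E_0=\emptyset$. For $k=1,2,\dots$:

1. Generate a trial point $Y_k\in\mathcal D$.
2. If $Y_k\in U(\bar E_{k-1})$ and $h(Y_k)<h(X^*_{k-1})+\varepsilon_h$, the iteration is *successful*. Set $X_k^*=Y_k$. If $f(Y_k)\le f(X_{k-1}^*)$, set $E_k=E_{k-1}$ (*$f$-iteration*). Otherwise set $E_k=\bar E_{k-1}$ (*$h$-iteration*).
3. If the iteration is not successful, set $X_k^*=X_{k-1}^*$ and $E_k=E_{k-1}$.

An acceptable point that increases $f$ satisfies $h(Y_k)<\beta h(X_{k-1}^*)$, so it passes the test involving $\varepsilon_h$. These are therefore the rules of [8]. The same inequality shows that all points of $E_k$ are infeasible. The set of $h$-iterations is $\mathcal K_a$.

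A successful iteration is called a *step*. A *run* is a maximal string of successive best points joined by $f$-iterations. When a run ends, its last point enters the filter.

### 2.2 Global convergence

Let $(\mathcal G_k)$ be a filtration to which $(Y_k)$ is adapted, with $\mathcal G_{-1}$ trivial. Let $\mu$ be a Borel probability measure on $\mathcal D$, and set

$$T_{\rho,\varepsilon}=\{x\in\mathcal D:\ h(x)\le\rho,\ f(x)<f^*+\varepsilon\},\qquad \bar\varepsilon=1+\max_{\mathcal D}(f-f^*)+\max_{\mathcal D}h .$$

We use H1 and H2, together with one of H3 and H4.

**H1** *The functions $f$ and $c_i$ are continuous, and $\mathcal D_V\neq\emptyset$.*

**H2** *There is $\kappa\ge1$ such that $\kappa^{-1}\mu(B)\le P(Y_k\in B\mid\mathcal G_{k-1})\le\kappa\mu(B)$ for all $k\ge0$ and all Borel sets $B$.*

**H3** *$\mu(T_{0,\varepsilon})>0$ for every $\varepsilon>0$.*

**H4** *There are positive constants $\Lambda,r,\gamma,\gamma',C_0$ and a positive nondecreasing function $w$ such that:*

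*(a) $f\ge f^*-\Lambda h$ on $\mathcal D$;*

*(b) $C_0^{-1}w(\varepsilon)\rho^r\le\mu(T_{\rho,\varepsilon})\le C_0w(\varepsilon)\rho^r$ for $0<\rho\le\varepsilon\le\bar\varepsilon$;*

*(c) $C_0^{-1}s^{\gamma'}\le w(s\varepsilon)/w(\varepsilon)\le C_0s^{\gamma}$ for $0<s\le1$ and $0<\varepsilon\le\bar\varepsilon$.*

With $\mu$ the normalized Lebesgue measure, H2 holds for Gaussian perturbations of the best point conditioned on $\mathcal D$, provided the covariance eigenvalues stay in a compact subset of $(0,\infty)$.

In [8, Thm. 2] the lower density bound is imposed on the best points themselves. If the infeasible set has positive measure, that bound makes the best points visit some set $\{h\ge\rho\}$ infinitely often, which contradicts $h(X_k^*)\to0$. We therefore impose it on the trial points.

In all proofs we take $f^*=0$. Define

$$\Delta(x)=\{y\in\mathcal D\setminus Q(x): f(y)\le f(x)\},\qquad \mathcal N=\{x\in\mathcal D: f(x)\le-\alpha h(x)/2\}.$$

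A *cell* is a set contained in $Q(x)$ for each of its points $x$. Any subset of $\{h\ge\rho\}$ on which $f$ and $h$ oscillate by at most $\alpha\rho$ is a cell. Hence finitely many cells cover $\{h\ge\rho\}$ when $\rho>0$.

The first lemma is deterministic. It is a counting form of the feasibility argument of [7].

**Lemma 1** *Assume H1.*

*(i) If $y\in\Delta(x)$, then $\Delta(y)\subset\Delta(x)$. If $y\in\mathcal N$, then $\Delta(y)\subset\mathcal N$.*

*(ii) Let $S$ be $\{h\ge\rho\}$ or $\mathcal N\cap\{h\ge\rho\}$, and suppose $J$ cells cover $S$. Each run has at most $J$ points in $S$, and at most $J$ runs that meet $S$ come to an end. In particular, at most $J(J+1)$ steps land in $S$.*

*Proof* (i) Let $z\in\Delta(y)$. Either $g(z)<f(y)$, or $h(z)\le h(y)$ and $g(z)\le g(y)$. In both cases $y\in\Delta(x)$ gives $z\in\Delta(x)$, and $y\in\mathcal N$ gives $z\in\mathcal N$.

(ii) By (i), all points that follow $y$ in its run lie in $\Delta(y)$. Thus a run visits each cell at most once. Suppose a run contains $y\in S$ and ends at $z$. If $h(z)\le h(y)$, then $Q(z)\supset Q(y)$, so the cell of $y$ becomes permanently forbidden. Otherwise $z\in S$, and the cell of $z$ becomes permanently forbidden. Neither cell was entirely forbidden by the filter during the run, so this happens at most $J$ times. □

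**Lemma 2** *Assume H1. If every $T_{\rho,\varepsilon}$ with $\rho,\varepsilon>0$ receives infinitely many trial points, then $h(X_k^*)\to0$ and $\liminf f(X_k^*)=f^*$. If moreover $\mathcal K_a$ is finite, then $f(X_k^*)\to f^*$.*

*Proof* If there are infinitely many steps, Lemma 1 gives $h(X_k^*)\to0$. Otherwise the final best point is feasible, since if it were not, any later trial point with small enough $h$ would be successful. Compactness now gives $\liminf f(X_k^*)\ge0$.

Suppose $f(X_k^*)\ge\varepsilon>0$ for all large $k$. Then only finitely many filter points have $f<\varepsilon$. For small $\rho$, every late trial point in $T_{\rho,\varepsilon/2}$ is therefore successful, a contradiction. Finally, if $\mathcal K_a$ is finite, the values are eventually nonincreasing. □

Under H2 and either H3 or H4, the hypothesis of Lemma 2 holds almost surely by the conditional Borel–Cantelli lemma [12, Thm. 12.15]. We also need a standard quantitative version of that lemma; compare [6].

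**Lemma 3** *Let $(\mathcal H_m)$ be a filtration, $\Gamma_m\in\mathcal H_{m+d}$, $p_m=P(\Gamma_m\mid\mathcal H_m)$ and $\lambda>0$. With probability at least $1-2de^{-\lambda}$, for all $N$,*

$$\sum_{m\le N}1_{\Gamma_m}\le2\sum_{m\le N}p_m+d\lambda,\qquad \sum_{m\le N}p_m\le2\sum_{m\le N}1_{\Gamma_m}+2d\lambda .$$

*Proof* For $d=1$, both $\exp\sum(1_{\Gamma_m}-2p_m)$ and $\exp\sum(p_m/2-1_{\Gamma_m})$ are supermartingales, and the maximal inequality applies. For general $d$, treat each residue class modulo $d$ separately. □

**Theorem 1** *Assume H1, H2 and H3. Then:*

*(i) $f(X_k^*)\to f^*$ and $\operatorname{dist}(X_k^*,S^*)\to0$ in probability.*

*(ii) Almost surely, both limits hold along a set of iterations of density one.*

*(iii) Almost surely, $\frac1k\sum_{t\le k}f(X_t^*)\to f^*$. If $S^*=\{x^*\}$, then also $\frac1k\sum_{t\le k}X_t^*\to x^*$.*

*Proof* We first show that, for every $\varepsilon>0$,

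$$P(f(X_k^*)\ge\varepsilon)\to0,\qquad \tfrac1k\,\#\{t\le k: f(X_t^*)\ge\varepsilon\}\to0\ \text{ a.s.}\tag{2}$$

If $Y_t\in T_{0,\varepsilon}$, then either the iteration is successful or the best point is already feasible and at least as good. So $X_t^*\in T_{0,\varepsilon}$, and the best point stays there until a step lands at an infeasible point.

Fix $l\in\mathbb N$ and $\rho>0$. If $k\ge l$ and $f(X_k^*)\ge\varepsilon$, one of the following occurs in the last $l$ iterations:

- no trial point lies in $T_{0,\varepsilon}$;
- some trial point satisfies $0<h<\rho$;
- some step lands in $\{h\ge\rho\}$.

Given $\mathcal G_{k-l}$, the first two events have total probability at most

$$\eta=(1-\kappa^{-1}\mu(T_{0,\varepsilon}))^l+l\kappa\,\mu\{0<h<\rho\}.$$

By Lemma 1 the third occurs for boundedly many $k$, so its probability tends to zero. Hence the first upper limit in (2) is at most $\eta$. Lemma 3 with $\lambda=\sqrt k$ and the Borel–Cantelli lemma bound the second by $2\eta$. Letting $\rho\to0$ and then $l\to\infty$ proves (2).

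It remains to deduce the theorem from (2) and Lemma 2. By compactness, every neighbourhood of $S^*$ contains some $T_{\varepsilon,\varepsilon}$. This gives (i), and it shows that almost surely $\operatorname{dist}(X_k^*,S^*)$ exceeds any given positive number only on a set of density zero. A diagonal choice of these sets gives (ii), and boundedness gives (iii). □

## 3 Feasible sets of measure zero

Throughout this section H1, H2 and H4 hold. Then $\mu\{h\le\rho\}\le C\rho^r$, so almost surely every trial point is infeasible. The positive constants $c,C$ may change from line to line. They depend only on the problem, $\alpha$, $\varepsilon_h$ and the data in the hypotheses.

### 3.1 The acceptable region

Fix a small $s\in(0,1/4)$, specified below, and define levels $\tau_i=\bar\varepsilon s^i$, with $\tau_\infty=0$. We require $s^\gamma\le e^{-2}$ and $\tau_1\le\varepsilon_h$. For a finite set $E$ of infeasible points and $i\ge1$, put

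$$H_i(E)=\min\big(\{\tau_{i+1}\}\cup\{h(x):x\in E,\ f(x)<\tau_i\}\big),$$

$$M_i(E)=w(\tau_i)H_i(E)^r,\qquad\Phi_j(E)=\sum_{i=1}^jM_i(E).$$

These quantities do not increase when $E$ grows. For $0<\rho\le\tau_{i+1}$ define

$$B_i(\rho)=\{\tau_{i+1}\le f<\tau_i/2,\ \ s\rho<h\le\beta\rho/2\}.$$

This set contains $T_{\beta\rho/2,\tau_i/2}\setminus(T_{\rho,\tau_{i+1}}\cup T_{s\rho,\tau_i})$. By H4 its measure is at least $(c-Cs^\gamma-Cs^r)w(\tau_i)\rho^r$, with $c,C$ independent of $s$. We fix $s$ so small that

$$\mu(B_i(\rho))\ge c\,w(\tau_i)\rho^r.\tag{3}$$

Sets $B_i$ with different indices are disjoint.

**Lemma 4** *Let $E$ be a finite set of infeasible points, $A=U(E)\cap\{h<\varepsilon_h\}$ and $a=\mu(A)$.*

*(i) $B_i(\rho)\subset A$ for $0<\rho\le H_i$. Hence $\Phi_\infty\le Ca$.*

*(ii) For $1\le j\le\infty$, $\mu\{x\in U(E)\setminus\mathcal N: g(x)\ge\tau_j\}\le C\Phi_j$. In particular, $\mu(U(E)\cap\{f\ge\tau_j\})\le C\Phi_j$ for finite $j$.*

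*(iii) For $\theta>0$, $\mu\{y\in A\setminus\mathcal N:\mu(A\setminus Q(y))\le\theta a\}\le C\theta a$.*

*(iv) For finite $j$ there is $V\subset A$ with $\mu(V)\ge c\Phi_j$ such that every $y\in V$ satisfies*

$$\mu\big((A\setminus Q(y))\cap\{f>f(y)\}\big)\ge c\Phi_j,$$

*and, for some $i\le j$, satisfies $f(y)<\tau_i$, $h(y)\le H_i/2$ and $M_i\ge c\Phi_j/j$.*

*Proof* (i) On $B_i(\rho)$ we have $g<\tau_i$ and $h<\beta H_i$. The first inequality excludes $Q(x)$ for $x\in E$ with $f(x)\ge\tau_i$, and the second excludes it for the other points of $E$. Now use (3).

(ii) Outside $\mathcal N$ we have $g>\alpha h/2$. So a point of $U(E)\setminus\mathcal N$ with $\tau_i\le g<\tau_{i-1}$ has $h\le C\tau_{i+1}$. It also has $h<\beta h(x)$ for each $x\in E$ with $f(x)<\tau_i$. Thus $h\le CH_i$ and $f<\tau_{i-1}$. By H4(b) and (c), for $0<\rho\le\infty$,

$$\mu\{x\in U(E)\setminus\mathcal N: g\ge\tau_j,\ h\le\rho\}\le C\sum_{i\le j}w(\tau_i)\min\{H_i,\rho\}^r.\tag{4}$$

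Take $\rho=\infty$.

(iii) Let $F(\rho)=\mu((A\setminus\mathcal N)\cap\{h\le\rho\})$. By (4), (3) and (i), $F(\rho)\le C\mu(A\cap\{h<\beta\rho\})$. Hence $F(h(y))\le C\mu(A\setminus Q(y))$. For any $b\ge0$, the set of $y\in A\setminus\mathcal N$ with $F(h(y))\le b$ has measure at most $b$.

(iv) Let $i_0$ be the first index with $H_{i_0}=\tau_{i_0+1}$. Beyond $i_0$ the numbers $M_i$ decrease geometrically, so $j'=\min\{j,i_0\}$ satisfies $\Phi_{j'}\ge c\Phi_j$. The definition of $H_i$ also gives $sH_i\le H_{i+1}$ for all $i$, and $sH_{i'}\le H_i$ for $i'\le i\le i_0$.

Let $I$ be the set of $i\le j'$ with $\Phi_i\ge\Phi_{j'}/2$ and $M_i\ge\Phi_{j'}/(4j)$. Then $\sum_{i\in I}M_i\ge\Phi_{j'}/4$. Take $V=\bigcup_{i\in I}B_{i+1}(sH_i)$, which lies in $A$ and has measure at least $c\Phi_j$.

A point $y\in B_{i+1}(sH_i)$ has $f(y)<\tau_{i+1}$ and $s^2H_i<h(y)\le H_i/2$. For $i'\le i$, the set $B_{i'}(s^3H_{i'})$ lies in $A\cap\{f>f(y),\ h<\beta h(y)\}$. These sets have total measure at least $c\Phi_i\ge c\Phi_j$. □

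For the algorithm, write

$$W_k=U(E_k)\cap\{h<\varepsilon_h\},\quad A_k=U(\bar E_k)\cap\{h<\varepsilon_h\},\quad Z_k=\mu(W_k),\quad a_k=\mu(A_k).$$

Then $0<a_k\le Z_k$, and $Z_k$ is nonincreasing. A trial point $Y_{k+1}\in A_k$ is successful. Every other step lands in $\{h\ge\varepsilon_h\}$ and is called *exceptional*. By Lemma 1 there are at most $K_0$ exceptional steps, for a deterministic $K_0$.

The *state* $(E_k,X_k^*)$ changes only at steps. Consider a state at a stopping time, with associated $\bar E$, $A$ and $a$, and let $y$ be the point reached by the next step. Summing H2 over the waiting time shows that, conditionally on the past, the law of $y$ is within a factor $\kappa^2$ of $\mu$ normalized on the set of successful points. Hence

$$P(y\in B)\le\kappa^2\frac{\mu(B)}a,\qquad P(y\in B\text{ or the step is exceptional})\ge\kappa^{-2}\frac{\mu(B\cap A)}{a}.\tag{5}$$

If $A'$ is the corresponding set after this step, then

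$$A\setminus Q(y)\subset A',\qquad A'\cap\{f\le f(y)\}\subset A.\tag{6}$$

The second inclusion is immediate for an $h$-iteration, and it follows from Lemma 1(i) for an $f$-iteration.

By H4(a), $\alpha h/2\le-f\le\Lambda h$ on $\mathcal N$. Therefore $\mathcal N\cap\{\rho\le h\le2\rho\}$ is covered by a number of cells that is bounded independently of $\rho$.

**Lemma 5** *There is an integer $d$ such that the following hold from every state, conditionally on the past.*

*(i) Let $j$ be finite. With probability at least $c(\Phi_j(\bar E)/a)^2$, one of the next two steps is exceptional, or the second is an $h$-iteration after which the filter $E''$ satisfies $M_i(E'')\le2^{-r}M_i(\bar E)$ for some $i\le j$ with $M_i(\bar E)\ge c\Phi_j(\bar E)/j$.*

*(ii) With probability at least $c$, one of the next $d$ steps is exceptional or is an $h$-iteration.*

*(iii) With probability at most $C\theta$, the next step lands in $A\setminus\mathcal N$ and gives $\mu(A')\le\theta a$.*

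*Proof* (i) Apply Lemma 4(iv) to $\bar E$. With probability at least $c\Phi_j/a$, the first step is exceptional or lands at some $y\in V$. In the latter case, by (6), the part of $A'$ where $f>f(y)$ has measure at least $c\Phi_j$, and the rest has measure at most $a$. Since $\Phi_j\le Ca$, (5) shows that the second step is exceptional or an $h$-iteration with probability at least $c\Phi_j/a$. An $h$-iteration puts $y$ in the filter, which gives the stated decrease.

(ii) If $\mu(A\setminus\mathcal N)\ge a/2$, then $\Phi_j\ge ca$ for large $j$ by Lemma 4(ii), and (i) applies.

Otherwise let $-b<0$ be a median of $f$ on $A\cap\mathcal N$. With probability at least $c$, the next step is exceptional or lands in $\mathcal N\cap\{f\le-b\}$. Put $K=\max\{1,2\Lambda/(\alpha\beta)\}$. The set $\mathcal N\cap\{-Kb\le f\le-b\}$ is covered by $J$ cells, with $J$ independent of $b$.

Suppose the first step lands in $\mathcal N\cap\{f\le-b\}$ and the first $J+1$ steps are nonexceptional $f$-iterations. Their points lie in $\mathcal N$ and no cell is visited twice, so the last point $y'$ has $f(y')<-Kb$. By H4(a), $\beta h(y')>2b/\alpha$. The filter has not changed, so all of $A\cap\mathcal N\cap\{f\ge-b\}$ is now acceptable. This set has measure at least $a/4$, and $f>f(y')$ on it. By repeated use of (6), the acceptable points with $f\le f(y')$ and $h<\varepsilon_h$ lie in $A$. Hence the following step is exceptional or an $h$-iteration with probability at least $c$. Take $d=J+2$.

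(iii) Combine (5), (6) and Lemma 4(iii). □

### 3.2 Size of the acceptable region

From now on $k\ge2$ and $L=\log k$. In the next three proofs we may assume that $k$ is large. The first two lemmas show that $a_k$ and $Z_k$ both have order $L/k$.

**Lemma 6** *There is $\sigma>0$ such that the event*

$$\Omega_k=\Big\{h(Y_t)\ge k^{-2/r}\ \text{ and }\ a_t\ge\frac{\sigma L}{\max\{t,\sqrt k\}}\ \text{ for all }t\le2k\Big\}$$

*has probability at least $1-Ck^{-c}$.*

*Proof* The condition on $h$ fails with probability at most $C/k$.

Let $0<\delta\le1$ and $I=\lfloor cL\rfloor$, and define $\rho_i$ by $w(\tau_i)\rho_i^r=\delta/k$ for $i\le I$. The $\rho_i$ are nondecreasing. By H4(c), $\rho_i\le\tau_{i+1}$ if the constant in $I$ is small enough.

Let $\nu(y)$ be the number of sets $T_{\rho_i,\tau_i}$, $i\le I$, that contain $y$. If $\nu(y)>l$, then $y\in T_{\rho_i,\tau_{i+l}}$ for some $i\le I-l$. Thus $\mu\{\nu>l\}\le CI\delta s^{\gamma l}/k$, and $\int(e^\nu-1)\,d\mu\le CI\delta/k$. By H2, for a small fixed $\delta$,

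$$\mathbb E\exp\sum_{t=0}^k\nu(Y_t)\le e^{CI\delta}\le e^{I/4}.$$

So, with probability at least $1-e^{-I/4}$, at least half of the sets contain none of $Y_0,\dots,Y_k$. For each such set, $M_i(\bar E_t)\ge\delta/k$ for all $t\le k$. Lemma 4(i) then gives $a_t\ge cL/k$ for all $t\le k$.

To finish, apply this bound with $k$ replaced by each power of two in $[\sqrt k,4k]$. □

**Lemma 7** *$P(Z_k>CL/k)\le Ck^{-c}$.*

*Proof* We find constants $K$ and $R\in\mathbb N$, $R\ge3$, such that whenever $u\ge\sqrt k$ and $v=Ru\le k$,

$$Z_v\le z:=\max\{KL/v,\ R^{-3}Z_u\}\quad\text{with probability at least }1-Ck^{-c}.\tag{7}$$

This suffices. Indeed, put $u_l=R^l\lceil\sqrt k\rceil$ and $\zeta_l=u_lZ_{u_l}/L$. Then (7) gives $\zeta_{l+1}\le\max\{K,R^{-2}\zeta_l\}$, and $\zeta_0\le u_0/L$. At the last $l$ with $u_l\le k$ we get $\zeta_l\le\max\{K,R^2u_0^3/(k^2L)\}=K$. Hence $Z_k\le KRL/k$. Only $O(L)$ applications of (7) are needed.

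To prove (7), we shall choose $\eta,\theta,R,K$ in this order, with $R,K\ge1/\theta$. Number the states $m=0,1,\dots$ starting at time $u$, and use superscripts $(m)$ for their data. Let $m^*$ be the number of steps in $(u,v]$. Call a state *high* if $a^{(m)}\ge\theta z$, and *low* otherwise. Note that $z$ is $\mathcal G_u$-measurable and $\theta z\ge1/k$.

We use Lemma 3 a bounded number of times, with $\lambda=L$. We work on $\Omega_k$ and outside the failure events of that lemma, and we suppose that $Z_v>z$.

*Visits to $\mathcal N$.* The set $S=\mathcal N\cap\{h\ge k^{-2/r}\}$ is covered by $O(L)$ cells. From a state whose best point is in $S$, an exceptional step or the end of the run occurs within $d$ steps with probability at least $c$. By Lemma 1(ii), this actually happens for at most $CL$ such states. Lemma 3 therefore shows that at most $CL$ of the states $m\le m^*$ have their best point in $\mathcal N$.

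*High states.* From a state with $\mu(A\cap\mathcal N)\ge a/2$, the next step is exceptional or lands in $\mathcal N$ with probability at least $c$. So there are at most $CL$ such states with $m\le m^*$.

Choose $j=\lceil CL\rceil$ so that $\mu(\{g<\tau_j\}\setminus\mathcal N)\le C\tau_j^r\le1/(4k)$. By Lemma 4(ii), every other high state has $\Phi_j(\bar E)\ge ca$. By Lemma 5(i), with probability at least $c$ its next two steps include an exceptional one, or multiply some $M_i(E)\ge c\theta z/j$, $i\le j$, by at most $2^{-r}$. Considering even and odd $m$ separately, the number of states for which this happens is at most

$$2K_0+2\sum_{i\le j}\Big(1+\frac1r\log_2\Big(1+\frac{jM_i(E_u)}{c\theta z}\Big)\Big)\le CL\Big(1+\log\Big(1+\frac{CZ_u}{\theta z}\Big)\Big)\le CL\log R .$$

Here we used concavity, $\Phi_j(E_u)\le CZ_u$ and $Z_u/(\theta z)\le R^4$. By Lemma 3,

$$\#\{\text{high }m\le m^*\}\le C_1L\log R,\tag{8}$$

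with $C_1$ independent of $\eta,\theta,R,K$.

*Low states.* Given $\eta\in(0,1/2]$, use Lemma 5(ii) to choose $l$ such that $l$ consecutive steps contain no $h$-iteration and no exceptional step with conditional probability at most $\eta/4$. Choose $\theta_1\in(0,1)$ such that the event of Lemma 5(iii) with parameter $\theta_1$, called a *drop*, has probability at most $\eta/(4l)$. Put $\theta=\theta_1^l$.

If the step from state $m'<m^*$ is an $h$-iteration, then $a^{(m')}=Z^{(m'+1)}\ge Z_v>z$. Consequently a state $m$ with $l\le m\le m^*$ is high if the preceding $l$ steps include an $h$-iteration and include no exceptional step, no visit to $\mathcal N$ and no drop. By Lemma 3, at most $\eta m^*/2+lL$ of these blocks of $l$ steps contain neither an $h$-iteration nor an exceptional step. Likewise, at most $\eta m^*/2+lL$ contain a drop. Thus

$$\#\{\text{low }m\le m^*\}\le\eta m^*+C_\eta L .$$

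Together with (8), this gives $m^*\le2C_1L\log R+2C_\eta L$, and so

$$\#\{\text{low }m\le m^*\}\le2\eta C_1L\log R+2C_\eta L.\tag{9}$$

*Elapsed time.* Iteration $t$ is successful with conditional probability at least $a_{t-1}/\kappa$. By (8) and Lemma 3, the number of $t\in(u,v]$ that start in a high state is at most

$$\frac{\kappa(2C_1L\log R+2L)}{\theta z}\le\frac{\kappa(2C_1\log R+2)R}{\theta K}\,u .$$

This is at most $u$ if $K$ is large, and then these $t$ contribute at most $1$ to $\sum1/t$. For the other $t$, use $a_{t-1}\ge\sigma L/t$, (9) and Lemma 3. Altogether,

$$\log R-1\le\sum_{u<t\le v}\frac1t\le1+C_2(\eta\log R+C_\eta+1),$$

where $C_2\ge1$ is independent of $\eta,\theta,R,K$. Choose $\eta=1/(2C_2)$, then $R$ so large that this inequality is false, and then $K$. This contradiction proves (7). □

The next lemma shows that only a small part of the acceptable region lies above a given level.

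**Lemma 8** *For all $j\ge1$,*

$$\mathbb E\big[\min\{1,\ k\Phi_j(E_k)/L\}^4\big]\le C(j/L)^2 .$$

*Proof* Let $u=\lfloor k/2\rfloor$. By Lemma 7 there is $z=CL/k$ with $P(Z_u>z)\le Ck^{-c}$. Number the states from time $u$, and let $e_m$ count the exceptional steps among the first $m$. Set

$$\psi_m=2^{-e_{3m}}\,\Phi_j(E^{(3m)})/z$$

if $Z_u\le z$ and $a^{(0)},\dots,a^{(3m)}\ge\sigma L/k$, and set $\psi_m=0$ otherwise. This sequence is nonincreasing and bounded by a constant. We claim that, conditionally on the past at state $3m$,

$$P\big(\psi_{m+1}\le(1-c/j)\psi_m\big)\ge c\psi_m^2.\tag{10}$$

Assume $\psi_m>0$. Let $E$ be the filter in this state and $\Phi=\Phi_j(E)$. Let $y$ and $E'$ be the best point and the filter after the next step.

Call $i\le j$ *spoiled* if $f(y)<\tau_i$ and $h(y)<\theta H_i(E)$. By (5) and H4(b), this has probability at most $C\theta^rM_i(E)/a\le C\theta^r$, because $M_i(E)\le Cz\le Ca$. Fix $\theta\in(0,1)$ small. By Markov's inequality, with probability at least $1/2$ the spoiled indices contribute at most $\Phi/4$ to $\Phi$. In that case

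$$\Phi_j(E'\cup\{y\})\ge\theta^r\big(\Phi_j(E')-\Phi/4\big).$$

If $\Phi_j(E')\le\Phi/2$, the decrease in (10) has already occurred. Otherwise $\Phi_j(E'\cup\{y\})\ge c\Phi$, and Lemma 5(i) applies to the new state, whose acceptable measure is at most $z$. With probability at least $c(\Phi/z)^2\ge c\psi_m^2$, the next two steps include an exceptional one or reduce $\Phi_j$ of the filter by at least $c\Phi/j$. This proves (10).

Put $x_m=\mathbb E\psi_m^4$. By (10) and Jensen's inequality,

$$x_{m+1}\le x_m-\frac cj\,\mathbb E\psi_m^6\le x_m-\frac cj\,x_m^{3/2}.$$

As long as $x_{m+1}>0$, this gives $x_{m+1}^{-1/2}\ge x_m^{-1/2}+c/(2j)$. Hence $x_m\le C(j/m)^2$.

On $\Omega_k$, the conditional success probabilities in $(u,k]$ sum to at least $\sigma L/(2\kappa)$. Apply Lemma 3 with $\lambda=\sigma L/(8\kappa)$. Outside an event of probability $Ck^{-c}$, we find that $\Omega_k$ holds, $Z_u\le z$, and at least $3m$ steps occur in $(u,k]$, where $m=\lfloor cL\rfloor$. Then $\Phi_j(E_k)\le2^{K_0}z\psi_m$. Since $k^{-c}\le CL^{-2}$, the lemma follows. □

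### 3.3 Convergence analysis

**Theorem 2** *Assume H1, H2 and H4. Then conclusions (i)–(iii) of Theorem 1 hold. Moreover, for all $k\ge2$ and $0<\varepsilon\le1/2$,*

$$P\big(f(X_k^*)\ge f^*+\varepsilon\big)\le C\sqrt{\frac{\log(1/\varepsilon)}{\log k}}.\tag{11}$$

*In particular, $\mathbb E\,(f(X_k^*)-f^*)^+\le C/\sqrt{\log k}$.*

*Proof* Let $j\ge1$ be the least index with $\tau_j\le\varepsilon$, so that $j\le C\log(1/\varepsilon)$. We may assume $k$ is large. Put $u=\lfloor k/2\rfloor$ and $p=\sigma L/(\kappa k)$.

If $f(X_k^*)\ge\tau_j$, then either there is no step in $(u,k]$, or the last step lands in $U(E_u)\cap\{f\ge\tau_j\}$. This set has measure at most $C\Phi_j(E_u)$. An iteration starting with $a\ge\sigma L/k$ is successful with conditional probability at least $p$. Summing over the time of the last step gives

$$P\big(\{f(X_k^*)\ge\tau_j\}\cap\Omega_k\mid\mathcal G_u\big)\le(1-p)^{k-u}+C\Phi_j(E_u)\sum_{l\ge0}(1-p)^l\le Ck^{-c}+\frac{Ck\Phi_j(E_u)}L .$$

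The left side is also at most $1$. Lemmas 6 and 8, with Jensen's inequality, give (11). Integration in $\varepsilon$ gives the bound on the expectation.

It remains to prove the second limit in (2). Fix $j$ and let $k$ run through the powers of two. By Lemmas 6 and 8 and the Borel–Cantelli lemma, almost surely $\Omega_k$ holds eventually and $k\Phi_j(E_k)/L\to0$.

Let $N_k$ count the $t\in[k,2k)$ with $f(X_t^*)\ge\tau_j$. On $\Omega_k$, each such $t$ is followed by a step with conditional probability at least $cL/k$. The number of such steps is at most one plus the number of trial points in $(k,2k]$ that fall in $U(E_k)\cap\{f\ge\tau_j\}$. Two applications of Lemma 3 with $\lambda=\sqrt L$, whose failure probabilities are summable over powers of two, give eventually

$$cN_kL/k\le Ck\Phi_j(E_k)+C\sqrt L .$$

Thus $N_k/k\to0$ almost surely, and (2) holds. The last paragraph of the proof of Theorem 1 now applies. □

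The next theorem shows that Theorem 2 is sharp on every problem to which it applies.

**Theorem 3** *Assume H1, H2 and H4. There is $\varepsilon_1>0$ with the following properties.*

*(i) Almost surely, $\limsup f(X_k^*)\ge f^*+\varepsilon_1$ and $\mathcal K_a$ is infinite.*

*(ii) There is a deterministic set $\mathcal K\subset\mathbb N$ of density one such that, for $k\in\mathcal K$ and $1/k\le\varepsilon\le\varepsilon_1$,*

$$P\big(f(X_k^*)\ge f^*+\varepsilon\big)\ge c\sqrt{\frac{\log(1/\varepsilon)}{\log k}} .$$

*If $\varepsilon_h>\max_{\mathcal D}h$, then $\mathcal K$ can be taken to contain all large $k$.*

*Proof* Take $\varepsilon_1=\min\{\tau_2,1/2\}$.

(i) Let $\rho_k=\min_{t\le k}h(Y_t)$. Almost surely $\rho_k>0$ and $\rho_k\to0$, so the sequence decreases infinitely often. The conditional probability of a decrease at time $k+1$ is at most $C\rho_k^r$. The conditional Borel–Cantelli lemma therefore gives $\sum\rho_k^r=\infty$ almost surely.

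For large $k$, the set $B_1(\rho_k)$ lies in $A_k$ and has measure at least $c\rho_k^r$. By the same lemma, $Y_{k+1}\in B_1(\rho_k)$ infinitely often. At these times $f(X_{k+1}^*)\ge\tau_2$. Lemma 2 then shows that $\mathcal K_a$ is infinite.

(ii) Let $k$ be large and $1\le j\le\sigma'L$, where $\sigma'$ is a small constant. For a small $\delta\in(0,1)$ put

$$\omega=\frac\delta k\sqrt{L/j},\qquad J=\lceil\log L\rceil .$$

For $i\le j$ define $\rho_i$ by $w(\tau_i)\rho_i^r=\omega$, and let $T_i=T_{\rho_i,\tau_i}$. By H4(c) and the choice of $\sigma'$, we have $\rho_i\le\tau_{j+J}$. Consequently

$$\mu(T_i\cap\{f<\tau_l\})\le Cs^{\gamma(l-i)}\omega\qquad(i\le l\le i+J).\tag{12}$$

We first bound the probability that $\bar E_t$ meets $T_i$, for $t\le k$. All terms $o(1)$ below are uniform in $i,j,t$.

By (12), with probability $1-o(1)$ no trial point up to time $\sqrt k+1$ lies in $T_i$, and none up to time $k$ lies in $T_i\cap\{f<\tau_{i+J}\}$. Consider a step at time $v\in(\sqrt k+1,k]$ that lands in $T_i\cap\{\tau_{l+1}\le f<\tau_l\}$ and leaves $a_v\ge\sigma L/v$. This point enters the filter only if the next step lands in $U(E_{v-1})\cap\{f\ge\tau_{l+1}\}$. By (5) and Lemma 4(ii), the conditional probability of this is at most

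$$\min\{1,\ Cv\,\Phi_{l+1}(E_{v-1})/L\}.$$

This bound is $\mathcal G_{v-1}$-measurable, and by Lemma 8 its mean is at most $C\sqrt{(l+1)/L}$. Summing over $v$ and $l$, and using Lemma 6, we obtain

$$P(E_t\cap T_i\ne\emptyset)\le Ck\omega\sum_{l\ge i}s^{\gamma(l-i)}\sqrt{(l+1)/L}+o(1)\le C\delta+o(1).$$

Summing over the time of the last step, as in Theorem 2, also gives $P(X_t^*\in T_i)\le Ck\omega/L+o(1)=o(1)$.

If $\bar E_t$ misses $T_i$, then $B_i(\rho_i)\subset A_t$. Fix $\delta$ small, and take $z=CL/k$ from Lemma 7 applied at $\lfloor k/2\rfloor$. Then

$$P\big(B_i(\rho_i)\subset A_t,\ Z_t\le z\big)\ge1/2\qquad(i\le j,\ k/2\le t\le k).\tag{13}$$

Let $q=\lfloor1/(2\kappa z)\rfloor$, which has order $k/L$. For $t\in(k-q,k]$, let $\Gamma_t$ be the event

$$Z_{t-1}\le z,\qquad Y_t\in A_{t-1}\cap\bigcup_{i\le j}B_i(\rho_i),\qquad Y_{t+1},\dots,Y_k\notin W_{t-1}.$$

By (13), (3) and H2, $P(\Gamma_t)\ge cj\omega(1-q\kappa z)\ge cj\omega/2$. These events are disjoint, since $A_{t'-1}\subset W_{t-1}$ for $t'>t$. On $\Gamma_t$ we have $X_k^*=Y_t$, unless an exceptional step occurs in $(k-q,k]$. Let $\pi_k$ be the probability of such a step. Then

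$$P(f(X_k^*)\ge\tau_{j+1})\ge cqj\omega-\pi_k\ge c\sqrt{j/L}-\pi_k.\tag{14}$$

There are at most $K_0$ exceptional steps, so $\sum_{N<k\le2N}\pi_k\le CN/\log N$. Hence $\pi_k\le(\log k)^{-3/4}$ on a set of density one. If $\varepsilon_h>\max h$, then $\pi_k=0$ for all $k$.

Finally, for $1/k\le\varepsilon\le\varepsilon_1$, take the largest $j\le\sigma'L$ with $\tau_{j+1}\ge\varepsilon$. Then $j\ge\max\{1,c\log(1/\varepsilon)\}$, and (14) gives the result. □

## 4 Examples

### 4.1 Problems satisfying the volume condition

**Proposition 1** *Let $\mu$ be the normalized Lebesgue measure, $f$ Lipschitz, the $c_i$ of class $C^1$, and $1\le r=|\mathcal E|<n$. Suppose that $\mathcal D_V\neq\emptyset$ and that, at every feasible point, the gradients of the equalities and of the active inequalities, bounds included, are linearly independent. Then H4 holds in each of the following cases:*

*(i) $f$ and the $c_i$ are real analytic, and $S^*$ has zero $(n-r)$-dimensional measure;*

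*(ii) $S^*$ is finite and, on $\mathcal D_V$ near each $x^*\in S^*$, $f(x)-f^*$ lies between two positive multiples of $\|x-x^*\|^p$ for some $p>0$.*

*Proof* Let $w(\varepsilon)$ be the $(n-r)$-dimensional measure of $T_{0,\varepsilon}$. Near a feasible point, complete the equalities $\xi$ and the active inequalities $\zeta$ to bi-Lipschitz $C^1$ coordinates $(\xi,\zeta,\chi)$ on a cube. There $\mathcal D_V=\{\xi=0,\ \zeta\le0\}$, so $w>0$. On $\mathcal D$, the function $h$ is comparable to $\|\xi\|+\|\zeta^+\|$. For small $\rho_0$, finitely many of the half-size cubes cover $\{h\le\rho_0\}$.

The point $(0,\zeta-\zeta^+,\chi)$ is feasible and lies within distance $Ch$ of $(\xi,\zeta,\chi)$. With compactness, this gives H4(a).

Let $\rho\le\varepsilon$ be small. If $(\xi,\zeta,\chi)\in T_{\rho,\varepsilon}$, then $\|\xi\|\le C\rho$ and $(0,\zeta-C\rho\mathbf 1,\chi)\in T_{0,C'\varepsilon}$. Conversely, if $(0,\zeta,\chi)\in T_{0,\varepsilon/2}$ and $\|\xi\|\le c\rho$, then $(\xi,\zeta,\chi)\in T_{\rho,\varepsilon}$. These implications need only $\rho$ small and $\rho\le\varepsilon$, and Fubini's theorem gives

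$$c\rho^rw(\varepsilon/2)\le\mu(T_{\rho,\varepsilon})\le C\rho^rw(C'\varepsilon).$$

Thus H4(c) implies H4(b) for small $\rho$, and monotonicity extends it to the remaining $\rho$.

In case (ii), $w(\varepsilon)$ is comparable to a positive power of $\varepsilon$. In case (i) we use the theorem of Comte, Lion and Rolin [3]: the volume of the fibres of a bounded globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Puiseux expansion then gives $w(\varepsilon)\sim c\,\varepsilon^{p}|\log\varepsilon|^{p'}$ as $\varepsilon\to0$, with $p'$ a nonnegative integer. Since $w(0+)$ is the measure of $S^*$, which is zero, we have $p>0$. In both cases H4(c) follows. □

### 4.2 The role of the hypotheses

*The upper bound in H2 cannot be deleted.* Assume H1 and H4. With probability $1/2$ draw $Y_k$ from $\mu$. Otherwise draw it from $\mu$ conditioned on $B_1(\rho)$, where $\rho=\min\{\tau_2,h(Y_0),\dots,h(Y_{k-1})\}$. The lower bound in H2 holds. A draw of the second kind is always successful, so $P(f(X_k^*)\ge f^*+\tau_2)\ge1/2$ for all $k\ge1$.

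*The condition $\gamma>0$ cannot be deleted.* Take $\mathcal D=[-1,1]^2$, $f=\max\{x_1,0\}^3$, $h=|x_2|$ and independent uniform trial points. Then H4 holds with $w\equiv1$, except that $\gamma=0$.

Let $\rho=1/k<\varepsilon_h$. Consider the event that, for some $1\le u<v\le k$,

$$Y_u\in\{x_1\le0,\ \beta\rho/2<h<\beta\rho\},\qquad Y_v\in\{x_1\ge1/2,\ h<\beta^2\rho/2\},$$

while all other trial points up to time $k$ have $h\ge\rho$. Its probability tends to $\beta^3/(64e)$. On this event $Y_u$ and $Y_v$ are successful, and $Y_u$ forbids every other later trial point. Hence $f(X_k^*)\ge1/8$, and convergence in probability fails.

## 5 Conclusions

Under H1, H2 and either H3 or H4, the best points of FbSA converge in probability and almost surely along a set of density one, however often the filter is updated. Their averages converge almost surely when the minimizer is unique. Under H4 the finiteness assumption of [8, Thm. 2] fails with probability one, and so does almost sure convergence, even for a unique minimizer. In that case the error probability has the sharp order $\sqrt{\log(1/\varepsilon)/\log k}$, whose exponent does not depend on the dimension or on the number of constraints.

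The surrogate-assisted variant in [8] perturbs subsets of coordinates and preselects its trial points. It need not satisfy H2, and our theorems make no claim about it.
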